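# Short proofs of the Gijbels–Mammen risk bounds for plug-in local bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gijbels and Mammen showed that, in the white noise model with noise level $\sigma$, a kernel estimate with a truncated plug-in local bandwidth misses the optimal rate $\sigma^{8/5}$ over functions whose derivative has bounded variation. We give an elementary proof under their assumptions (smooth, symmetric, nonnegative kernels with compact support). One integration by parts shows that the estimate stays far below the top of a tent of width $2\sqrt\sigma$. We also give short proofs of their two companion results for convex functions. With an oversmoothed pilot estimate the optimal rate is lost. Without oversmoothing it is attained away from the boundary, provided that the pilot kernel is bounded below on the largest window of the final estimate.

*AMS subject classification:* Primary 62G07; secondary 62G20.
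*Key words and phrases:* bounded variation, convex functions, local bandwidth, pilot estimate, plug-in rule, white noise model.
*Short title:* Short proofs for plug-in bandwidths.

## 1 Introduction

The asymptotically best bandwidth for a kernel estimate of a curve $m$ at a point $x$ is proportional to $|m''(x)|^{-2/5}$. A plug-in rule replaces $m''(x)$ by a pilot estimate. Müller and Stadtmüller (1987) developed such rules for regression, and Hall (1993) analysed the role of the pilot bandwidth in density estimation. Loader (1999) discussed the tendency of plug-in methods to smooth away features of a curve.

Adaptation to locally varying smoothness can be tested on the following classes of functions on $[0,1]$, where $c>0$:

$$\mathcal M_c^{\rm TV}=\{m: TV(m')\le c\},\qquad \mathcal M_c^{\rm conv}=\{m\in\mathcal M_c^{\rm TV}: m\text{ convex}\}.$$

At noise level $\sigma$, the optimal order of the mean integrated square error is $\sigma^{8/5}$. Procedures that adapt optimally to inhomogeneous smoothness include wavelet shrinkage (Donoho and Johnstone, 1998), locally adaptive splines (Mammen and van de Geer, 1997) and the kernel method of Lepski, Mammen and Spokoiny (1997).

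Gijbels and Mammen (1998), henceforth GM, examined the simple plug-in rule. Our theorem numbers and comparisons refer to their preprint. We have not seen the journal text, and we know of no other proofs. The main result, their Theorem 4, says that the rule is not rate optimal over $\mathcal M_c^{\rm TV}$. Its proof has four steps:

(i) a lower bound for the risk, obtained by conditioning on the pilot estimate;

(ii) an expansion of the mean of the pilot estimate;

(iii) concentration of the random bandwidth around a deterministic function;

(iv) a uniform expansion of the smoothed curve for bandwidths near that function.

Our proof needs none of these steps. It bounds the size of the estimate by the supremum of the observed path divided by the bandwidth. For a narrow tent, this is of smaller order than the height of the tent. The result is Theorem 2 below.

We treat the two companion results on $\mathcal M_c^{\rm conv}$ as well. Theorem 1 contains GM's Theorem 2, with one assumption fewer. Theorem 3 gives GM's Theorem 5, with two clarifications of its statement that are explained in Section 4. That theorem has the longest proof in GM, with case distinctions on the bandwidth and on the pilot noise, followed by a discretization lemma. We replace these by the product of two pathwise inequalities. GM's results for Sobolev classes and monotone functions are not considered.

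Several ideas come from earlier work. GM introduced the use of a feature narrower than the pilot window, and of convex polygons, to defeat the plug-in rule. Integration by parts is a classical tool for kernel estimates; see Nadaraya (1965). Inequality (5.3) is the standard domination of a fractional maximal function by a Riesz potential; see Muckenhoupt and Wheeden (1974) for that circle of ideas. No result of these papers is assumed.

Section 2 defines the estimate. Sections 3 and 4 state the results with and without oversmoothing, and Section 5 contains the proofs.

## 2 Preliminaries

We observe

$$Y(t)=\int_0^t m(u)\,du+\sigma W(t),\qquad 0\le t\le1,$$

where $W$ is a standard Brownian motion. As in GM, the kernels satisfy

> **(K1).** $K$ and $L$ are symmetric, twice continuously differentiable probability densities that vanish outside $[-1,1]$.

Write $K_h=h^{-1}K(\cdot/h)$ and $L_g=g^{-1}L(\cdot/g)$, so that $L_g''=g^{-3}L''(\cdot/g)$. The kernel estimate and the pilot estimate are

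$$\hat m_h(x)=\int_0^1K_h(x-t)\,dY(t),\qquad \tilde m_g''(x)=\int_0^1L_g''(x-t)\,dY(t).$$

Fix $\kappa,\gamma,\delta>0$ and $\alpha\ge0$, and put

$$b=\sigma^{2/5},\qquad g=\gamma\sigma^{2/5-\alpha},\qquad \hat h(x)=\kappa b\,|\tilde m_g''(x)|^{-2/5}\wedge\delta b,\qquad \hat m(x)=\hat m_{\hat h(x)}(x).$$

Oversmoothing means $\alpha>0$. The optimal rate is $\sigma^{8/5}=b^4$. We write

$$R(m,A)=E\int_A(\hat m(x)-m(x))^2\,dx,\qquad I_\sigma=[\delta b,1-\delta b],\qquad J_\sigma=[g,1-g].$$

The risk studied by GM is $R(m,I_\sigma)$. Throughout, $\sigma$ is sufficiently small. The letters $C$ and $\eta$ denote positive constants that may change from line to line and depend only on $K,L,c,\kappa,\gamma,\delta,\alpha$.

Three facts follow directly from the definitions. First, for $x\in I_\sigma$ and $0<h\le\delta b$, integration by parts gives

$$\hat m_h(x)=\frac1h\int_{-1}^1K'(u)\,Y(x-hu)\,du. \tag{2.1}$$

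This is the version of $\hat m_h(x)$ that is continuous in $(x,h)$, so (2.1) also holds at $h=\hat h(x)$. Second,

$$\hat h(x)^{-1}\le Cb^{-1}\bigl(1+|\tilde m_g''(x)|\bigr)^{2/5}. \tag{2.2}$$

Third, write $\tilde m_g''(x)=a(x)+U(x)$, where $a(x)=E\tilde m_g''(x)$. Then $U(x)$ is a centred normal variable, and

$$|a(x)|\le Cg^{-3}\int_0^1|m|,\qquad EU(x)^2\le C\sigma^2g^{-5}\le C. \tag{2.3}$$

These facts suffice for the main theorem. The rest of this section is used only for convex functions.

For $m\in\mathcal M_c^{\rm conv}$, the second derivative is a nonnegative measure $\mu$ on $(0,1)$ of mass at most $c$. Two integrations by parts give

$$a(x)=\int L_g(x-y)\,\mu(dy),\qquad x\in J_\sigma. \tag{2.4}$$

Let $m_h(x)=\int K(u)m(x-hu)\,du$. We split the error $\hat m(x)-m(x)$ into

$$B(x)=m_{\hat h(x)}(x)-m(x)\qquad\text{and}\qquad \xi(x)=\hat m(x)-m_{\hat h(x)}(x).$$

**Proposition 1.** *Under* (K1), *for all $\alpha\ge0$, $m\in\mathcal M_c^{\rm TV}$ and $x\in I_\sigma$,*

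$$E\xi(x)^2\le Cb^4\,(1+|a(x)|).$$

## 3 Pilot bandwidths that oversmooth

An oversmoothed pilot estimate cannot resolve small kinks whose spacing is of the order of $g$. The final bandwidth then remains of order $b$ at the kinks, which is too large.

**Theorem 1.** *Assume* (K1) *and $\alpha>0$. Then*

$$\sup_{m\in\mathcal M_c^{\rm conv}}R\bigl(m,[\tfrac14,\tfrac34]\bigr)\ge\eta\,\sigma^{8/5-(\alpha\wedge 2/5)}.$$

*In particular, $\sigma^{-8/5}\sup_{m\in\mathcal M_c^{\rm conv}}R(m,I_\sigma)\to\infty$ as $\sigma\to0$.*

The last assertion is GM's Theorem 2, without their additional positivity condition on $L$.

## 4 Pilot bandwidths that do not oversmooth

The case of interest is now $\alpha=0$. We allow $\alpha>0$ in the statements because the proofs are the same. The first result contains the main theorem of GM.

**Theorem 2 (main theorem).** *Assume* (K1) *and $\alpha\ge0$. For all sufficiently small $\sigma$,*

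$$\sup_{m\in\mathcal M_c^{\rm TV}}R(m,I_\sigma)\ge\frac{c^2}{256}\,\sigma^{3/2}.$$

*In particular, $\sigma^{-8/5}\sup_{m\in\mathcal M_c^{\rm TV}}R(m,I_\sigma)\to\infty$ as $\sigma\to0$.*

For a convex function there is no cancellation in (2.4). The pilot mean then controls all the curvature in the final window, provided that

> **(K2).** $\min\{L(u):|u|\le\delta/\gamma\}>0$.

This condition implies $\delta b<g$, and hence $J_\sigma\subset I_\sigma$.

**Theorem 3.** *Assume* (K1), (K2) *and $0\le\alpha<2/5$. Then*

$$\sup_{m\in\mathcal M_c^{\rm conv}}R(m,J_\sigma)\le C\sigma^{8/5-\alpha}.$$

*Moreover, for $x\in I_\sigma$ put $q=\int_0^1L_g''(x-t)^2dt$ and $r_h=\int_0^1K_h(x-t)L_g''(x-t)\,dt$. Conditionally on $\tilde m_g''(x)$, the law of $\hat m(x)$ is*

$$N\Bigl(m_h(x)+\frac{r_h}{q}U(x),\ \ \sigma^2\Bigl[\frac1h\int K^2-\frac{r_h^2}{q}\Bigr]\Bigr),\qquad h=\hat h(x). \tag{4.1}$$

For $\alpha=0$ this gives the optimal rate. For $0<\alpha<2/5$, Theorem 1 shows that the bound is of exact order.

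The case $\alpha=0$ is GM's Theorem 5, with the conditional law written as in the proof of their Proposition 1. Their printed risk bound needs two clarifications, both justified by examples at the end of Section 5.

(a) GM write (K2) with $|u|\le\delta$. That condition equals ours for $\gamma=1$ and implies ours for $\gamma\ge1$. For $\gamma<\delta$ it is not sufficient.

(b) GM integrate over $I_\sigma$ and use (2.4) there, although the pilot window can leave $[0,1]$. If the observations and the constraints on $m$ extend to $[-g,1+g]$, our proof gives the bound on all of $I_\sigma$ without change. If the pilot integral is cut off at $0$ and $1$, the maximal risk on $I_\sigma$ is infinite.

Neither point affects Theorems 1 and 2, whose proofs use only $x\in[\frac14,\frac34]$.

## 5 Proofs

**Proof of Proposition 1.** By (2.1) and $\int K'=0$,

$$\xi(x)=\frac{\sigma}{\hat h(x)}\int_{-1}^1K'(u)\,\bigl[W(x-\hat h(x)u)-W(x)\bigr]\,du.$$

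Let $V=b^{-1/2}\sup_{|t-x|\le\delta b}|W(t)-W(x)|$. By Brownian scaling, $EV^4\le C$. From (2.2) and $\sigma^2=b^5$ we get

$$\xi(x)^2\le Cb^4\,V^2\,(1+|a(x)|+|U(x)|).$$

Take expectations, noting that $EV^2|U(x)|\le C$ by the Cauchy–Schwarz inequality and (2.3). □

**Proof of Theorem 1.** Let $n=\lceil1/g\rceil$. Then $n\le2/(g\wedge1)$, and $nb\to0$ because $\alpha>0$. Take

$$m(x)=\frac c{2n}\sum_{j=1}^n|x-x_j|,\qquad x_j=\frac13+\frac j{3n}.$$

This function is in $\mathcal M_c^{\rm conv}$, and $\mu$ has mass $c/n$ at each $x_j$.

We have $|a|\le C$ on $[\frac14,\frac34]$. For $g\le\frac14$ this follows from (2.4), since a window of length $2g$ contains at most $6ng+1\le7ng$ of the $x_j$. For $g>\frac14$ it follows from (2.3). By (2.2) and Markov's inequality, there is therefore a constant $\varepsilon>0$ with

$$P(\hat h(x)\ge\varepsilon b)\ge\tfrac12,\qquad x\in[\tfrac14,\tfrac34].$$

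Put $k=\int|u|K(u)\,du$. Jensen's inequality and the triangle inequality give

$$\int K(u)\,|z-hu|\,du-|z|\ge\max\{0,\ kh-2|z|\}. \tag{5.1}$$

Let $A$ be the set of points within $k\varepsilon b/4$ of some $x_j$. Since $nb\to0$, it consists of $n$ disjoint intervals in $[\frac14,\frac34]$ and has measure $nk\varepsilon b/2$. For $x\in A$, (5.1) shows that $B(x)\ge ck\varepsilon b/(4n)$ whenever $\hat h(x)\ge\varepsilon b$. By Proposition 1 and $nb\to0$,

$$E(\hat m(x)-m(x))^2\ge\tfrac12EB(x)^2-E\xi(x)^2\ge\frac14\Bigl(\frac{ck\varepsilon b}{4n}\Bigr)^2-Cb^4\ge\eta\,\frac{b^2}{n^2}.$$

Integration gives $R(m,A)\ge\eta b^3/n$, and $1/n\ge(g\wedge1)/2$. □

**Proof of Theorem 2.** Take the tent

$$m(t)=\frac c4\bigl(\sqrt\sigma-|t-\tfrac12|\bigr)_+ .$$

It has $TV(m')=c$ and $\int|m|=c\sigma/4$. Hence $\sup|Y|\le\sigma(c/4+\sup|W|)$, and so $E\sup Y^2\le C\sigma^2$.

By (2.3) and $g\ge\gamma\sigma^{2/5}$, we have $E|\tilde m_g''(x)|\le C\sigma^{-1/5}$. Then (2.2) and Jensen's inequality give

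$$E\hat h(x)^{-2}\le C\sigma^{-4/5}\bigl(1+E|\tilde m_g''(x)|\bigr)^{4/5}\le C\sigma^{-24/25}.$$

By (2.1), $|\hat m(x)|\le C\,\hat h(x)^{-1}\sup|Y|$. The Cauchy–Schwarz inequality now yields, uniformly in $x\in I_\sigma$,

$$E|\hat m(x)|\le C\sigma^{-12/25}\,\sigma=C\sigma^{13/25}=o(\sqrt\sigma).$$

But $m(x)\ge c\sqrt\sigma/8$ on the interval $|x-\frac12|\le\sqrt\sigma/2$. On that interval, for small $\sigma$,

$$E(\hat m(x)-m(x))^2\ge\bigl(m(x)-E\hat m(x)\bigr)^2\ge\frac{c^2\sigma}{256}.$$

The interval has length $\sqrt\sigma$, which proves the theorem. □

**Proof of Theorem 3.** By (2.4), $\int_{J_\sigma}|a|\le c$. Proposition 1 therefore gives $\int_{J_\sigma}E\xi^2\le Cb^4$, and it remains to bound $B$.

Fix $x\in J_\sigma$, and write $h=\hat h(x)$ and $Q=\mu([x-h,x+h])$. For $0\le v\le h$,

$$0\le m(x+v)+m(x-v)-2m(x)=\int_0^v[m'(x+t)-m'(x-t)]\,dt\le hQ.$$

Since $K$ is a symmetric density, $0\le B(x)\le hQ$.

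We bound $Q$ in two ways. By (K2) and (2.4), $Q\le Cg\,a(x)\le Cg\,(|\tilde m_g''(x)|+|U(x)|)$. The definition of $\hat h$ gives $h^{5/2}|\tilde m_g''(x)|\le(\kappa b)^{5/2}$ and $h\le\delta b$. Hence

$$h^{5/2}Q\le Cg\,b^{5/2}\,(1+|U(x)|). \tag{5.2}$$

Next, $h^{-1/2}\le|x-y|^{-1/2}$ for every $y\in[x-h,x+h]$. Hence

$$h^{-1/2}Q\le\Pi(x):=\int_{|x-y|\le\delta b}|x-y|^{-1/2}\,\mu(dy). \tag{5.3}$$

Multiplying (5.2) and (5.3) eliminates the random bandwidth:

$$B(x)^2\le h^2Q^2\le Cg\,b^{5/2}\,(1+|U(x)|)\,\Pi(x).$$

The function $\Pi$ is deterministic, and $\int\Pi\le4c\sqrt{\delta b}$ by Fubini's theorem. With (2.3), we obtain

$$\int_{J_\sigma}EB^2\le Cgb^3\le C\sigma^{8/5-\alpha},$$

which proves the risk bound.

For (4.1) we use the usual Gaussian regression argument, as GM do. The centred Gaussian process $h\mapsto\hat m_h(x)-m_h(x)-r_hU(x)/q$ is uncorrelated with $U(x)$, hence independent of it. Its variance is the one displayed in (4.1). Since $\hat h(x)$ is a function of $U(x)$, the assertion follows. □

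**Examples for (a) and (b) in Section 4.** Let $\alpha=0$.

(a) Let $\gamma<\delta<1$, and let $K$ and $L$ be strictly positive on $(-1,1)$. Then GM's form of (K2) holds. Take $m(t)=\frac c2|t-\frac12|$ and $x=\frac12+vb$ with $\gamma\le v\le(\gamma+\delta)/2$. By (2.4), $a(x)=0$. Thus $\hat h(x)=\delta b$ with a positive probability that does not depend on $\sigma$ or $v$. On that event,

$$B(x)=cb\int(\delta u-v)_+K(u)\,du\ge\eta b.$$

Also $E\xi(x)^2\le Cb^4$ by Proposition 1. Integrating over these $x$ gives $R(m,J_\sigma)\ge\eta b^3$, which is of larger order than $b^4$.

(b) Assume (K2), fix a small $\sigma$, and take the constant function $m\equiv\lambda$. For $\delta b<x<g$ we have $a(x)=\lambda L_g'(x)$. Since $L_g(\delta b)>0=L_g(g)$, the derivative $L_g'$ is nonzero on some subinterval of $(\delta b,g)$. There $\hat h(x)\to0$ almost surely as $\lambda\to\infty$. Because $|r_h|\le\max|L_g''|$, the conditional variance in (4.1) tends to infinity. Fatou's lemma gives $R(m,I_\sigma)\to\infty$. □

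## References

Donoho, D.L. and Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, **26**, 879–921.

Gijbels, I. and Mammen, E. (1998). Local adaptivity of kernel estimates with plug-in local bandwidth selectors. *Scand. J. Statist.*, **25**, 503–520. Preprint version: *On local adaptivity of kernel estimates with plug-in local bandwidth selectors.*

Hall, P. (1993). On plug-in rules for local smoothing of density estimators. *Ann. Statist.*, **21**, 694–710.

Lepski, O.V., Mammen, E. and Spokoiny, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, **25**, 929–947.

Loader, C.R. (1999). Bandwidth selection: classical or plug-in? *Ann. Statist.*, **27**, 415–438.

Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.*, **25**, 387–413.

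Muckenhoupt, B. and Wheeden, R.L. (1974). Weighted norm inequalities for fractional integrals. *Trans. Amer. Math. Soc.*, **192**, 261–274.

Müller, H.-G. and Stadtmüller, U. (1987). Variable bandwidth kernel estimators of regression curves. *Ann. Statist.*, **15**, 182–201.

Nadaraya, E.A. (1965). On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.*, **10**, 186–190.
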